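# A Maximum-Principle Proof of the Doubly Robust Generalization Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

When ratings are missing not at random, a recommender can be trained by minimizing a doubly robust estimate of its prediction inaccuracy. Wang et al. (2019) justify this with a generalization bound. Their proof leaves the probabilistic work to Hoeffding's inequality, whose usual proofs pass through exponential moments or relative entropy. We give a self-contained proof that uses neither. First, we regard the failure probability as a function of the propensities and divide it by the desired bound. Next, we show that the first-order condition at a maximizer prevents this ratio from exceeding one. The only numerical estimate in this step is $4x(1-x)\le 1$. We obtain the generalization bound with its original assumptions and constants.

## 1 Introduction

Users choose which items to rate, so different ratings have different *propensities*, i.e., probabilities of being observed. The doubly robust (DR) estimator corrects for this by combining learned propensities with imputed errors. The main theorem of Wang et al. (2019, Theorem 4.1) concerns the prediction matrix that minimizes this estimator over a finite hypothesis space. It bounds the true inaccuracy of that matrix by its estimated inaccuracy plus a bias term and a variance term.

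The bias term comes from an algebraic identity, and the hypothesis space is handled by a union bound. All the difficulty lies in a tail bound for a weighted sum of Bernoulli variables, which the original proof cites. A simpler complete proof must therefore simplify this tail bound, while keeping arbitrary weights, arbitrary propensities, and the sharp constant in the exponent.

Two standard approaches meet these requirements: (1) The exponential-moment approach applies Markov's inequality to an exponential of the sum, factorizes the expectation, bounds each factor by Hoeffding's lemma, and tunes a parameter (Hoeffding, 1963). (2) The entropy approach conditions on the failure event, splits the relative entropy over coordinates, and applies the Pinsker and Cauchy–Schwarz inequalities (Csiszár, 1984; Marton, 1986). Each approach first proves a logarithmic inequality for one variable and then transfers it to the sum.

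We remove both stages by working with the failure probability itself. We hold the failure event fixed and move the propensities to the point where the desired bound is most badly violated. At that point, one differentiation shows that the average failing outcome lies outside the half-space containing all failing outcomes, which is impossible.

This paper makes two contributions.

- We prove the required case of Hoeffding's inequality from a single first-order condition. The inequality is classical. To our knowledge, this proof of it is new.
- We derive the generalization bound at full strength, without invoking any lemma of Wang et al. (2019) or any concentration result.

## 2 Preliminaries

We adopt the setting of Wang et al. (2019). Let $\mathcal D$ be the finite set of user-item pairs, and write $j=(u,i)$ for a pair. The observation indicators $o_j\in\{0,1\}$ are independent, with propensities $p_j=P(o_j=1)\in[0,1]$. The *learned propensities* are numbers $\hat p_j>0$, and $\Delta_j=(\hat p_j-p_j)/\hat p_j$.

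Let $\mathcal H$ be a finite nonempty set of prediction matrices. Each $\hat{\mathbf R}^h\in\mathcal H$ has *prediction errors* $e^h_j$ (e.g., absolute or squared errors), *imputed errors* $\hat e^h_j$, and *error deviations* $\delta^h_j=e^h_j-\hat e^h_j$. As in the original theorem, these quantities are fixed and only the indicators are random. The *prediction inaccuracy* and its *DR estimator* are

$$
\mathcal P(\hat{\mathbf R}^h)=\frac1{|\mathcal D|}\sum_{j\in\mathcal D}e^h_j,
\qquad
\mathcal E_{\rm DR}(\hat{\mathbf R}^h)=\frac1{|\mathcal D|}\sum_{j\in\mathcal D}\Big(\hat e^h_j+\frac{o_j\delta^h_j}{\hat p_j}\Big).
$$

We define the *weights* $a^h_j=\delta^h_j/\hat p_j$, which may have either sign. We view $o$, $p$, and $a^h$ as vectors in $\mathbb R^{\mathcal D}$, with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

## 3 Worst-Case Propensities

We first split the estimation gap into a deterministic part and a random part. This is the bias calculation of Wang et al. (2019), carried out before taking expectations.

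**Lemma 3.1 (Gap of DR Estimator).** *For every $\hat{\mathbf R}^h\in\mathcal H$ and every outcome $o$,*

$$
\mathcal P(\hat{\mathbf R}^h)-\mathcal E_{\rm DR}(\hat{\mathbf R}^h)
=\sum_{j\in\mathcal D}\frac{\Delta_j\delta^h_j}{|\mathcal D|}+\frac{\langle a^h,p-o\rangle}{|\mathcal D|}.
$$

*Proof.* Average the following identity over $j$:

$$
e^h_j-\hat e^h_j-\frac{o_j\delta^h_j}{\hat p_j}
=a^h_j(\hat p_j-o_j)
=\Delta_j\delta^h_j+a^h_j(p_j-o_j).\qquad\square
$$

The next lemma controls the random part (the appendix gives the full proof).

**Lemma 3.2 (Tail Bound).** *For every $a\in\mathbb R^{\mathcal D}$ and $t>0$,*

$$
P\big(\langle a,p-o\rangle>t\|a\|\big)\le e^{-2t^2}.
$$

The idea is to let the propensities vary. The failing outcomes are the vertices of the cube $[0,1]^{\mathcal D}$ that lie in an open half-space at distance $t$ from $p$. Let $F(x)$ be their total probability when the propensities are $x$, and let $s(x)$ be the signed distance from $x$ to the boundary of the half-space, positive outside it. We show that

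$$
\Phi(x)=F(x)\exp\big(2\max\{s(x),0\}^2\big)
$$

is at most one on the whole cube. This is immediate where $s(x)\le0$, because $F(x)$ is a probability. The first-order condition rules out a positive maximum anywhere else.

A single pair illustrates the mechanism. Take $a=1$ and $0<t<p$. Then $F(x)=1-x$ and $s(x)=x-c$, where $c=p-t>0$. For $c<x<1$, the derivative of $\Phi$ has the sign of $4(x-c)(1-x)-1$, which is negative because $4x(1-x)\le1$. With many pairs, we apply the same estimate to a weighted sum of the partial derivatives.

## 4 Generalization Bound

Let $\hat{\mathbf R}^{\ddagger}$ be a minimizer of $\mathcal E_{\rm DR}$ over $\mathcal H$, and let $\hat{\mathbf R}^{\S}$ be a maximizer of $\|a^h\|^2=\sum_j(\delta^h_j/\hat p_j)^2$ over $\mathcal H$. The two lemmas and a union bound give the theorem of Wang et al. (2019), as shown in the appendix.

**Theorem 4.1 (Generalization Bound).** *Let $0<\eta<1$. With probability at least $1-\eta$,*

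$$
\mathcal P(\hat{\mathbf R}^{\ddagger})\le
\mathcal E_{\rm DR}(\hat{\mathbf R}^{\ddagger})
+\underbrace{\sum_{j\in\mathcal D}\frac{|\Delta_j\delta^{\ddagger}_j|}{|\mathcal D|}}_{\text{Bias Term}}
+\underbrace{\sqrt{\frac{\log(2|\mathcal H|/\eta)}{2|\mathcal D|^2}\sum_{j\in\mathcal D}\Big(\frac{\delta^{\S}_j}{\hat p_j}\Big)^2}}_{\text{Variance Term}}.
\tag{1}
$$

The proof uses only one tail, so it also gives Eq. 1 with $\log(|\mathcal H|/\eta)$ in place of $\log(2|\mathcal H|/\eta)$. The one-sided form of Hoeffding's inequality would give the same small improvement.

## 5 Comparison of Proofs

We compare proofs written out in full, since citing Hoeffding's inequality only moves the work elsewhere. Every proof considered here uses the bias calculation and a union bound, so the difference lies in Lemma 3.2. Table 1 sets our argument beside the two simplest earlier arguments that we know, both specialized to Bernoulli variables.

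Table 1: Ingredients of the tail bound. Here kl is the binary relative entropy.

| | Exponential moments | Entropy | This paper |
|---|---|---|---|
| Quantity studied | $\mathbb E\,e^{\lambda\langle a,p-o\rangle}$ | Relative entropy of the conditioned law | Failure probability divided by its claimed bound |
| One-variable lemma proved first | $\log(1-p+pe^{\lambda})\le p\lambda+\lambda^2/8$ | $\mathrm{kl}(q,p)\ge2(q-p)^2$ | None |
| Calculus | Second derivative and Taylor's theorem | Derivative estimate and integration | First derivative at a maximum |
| Further steps | Markov's inequality, factorization, choice of $\lambda$ | Superadditivity, Cauchy–Schwarz | One weighted sum |

All three arguments ultimately rely on $4x(1-x)\le1$. The earlier two integrate this estimate into a logarithmic inequality and then convert that inequality into a tail bound. Ours applies the estimate directly to the failure probability.

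The saving is in the number of ingredients more than in printed length, since a terse exponential-moment proof is also short. That proof extends readily to general bounded variables and martingales. Ours is written for binary indicators, which are all that Theorem 4.1 involves.

## 6 Related Work

Schnabel et al. (2016) prove a generalization bound for inverse propensity scoring from Hoeffding's inequality and a union bound, and Wang et al. (2019) carry this scheme over to the DR estimator. Dai et al. (2022) restate the DR bound and also appeal to Hoeffding's inequality. Zhan et al. (2026) use the same division into bias, concentration, and a union bound for knowledge tracing. We keep this division and replace the concentration argument.

Many alternative proofs of Chernoff-type bounds are known. Mulzer (2018) surveys five for identically distributed indicators with equal weights. Four of them give a relative-entropy exponent, which needs a further estimate to become quadratic. The stability argument of Steinke & Ullman (2017) and the combinatorial argument of Kuszmaul (2025) avoid exponential moments but lose constant factors in the exponent, so they do not give Eq. 1. Short versions of the entropy approach appear in proofs of Chang's lemma (Impagliazzo et al., 2012; Hambardzumyan & Li, 2020). Our proof shares with that approach the idea of examining the mean of the failing outcomes.

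The closest precedent for our method is to extremize a tail probability over the success probabilities, which goes back to Chebyshev (1846) and Hoeffding (1956). Those studies differ from ours in two ways: (1) They treat unweighted sums with a fixed mean, whereas we allow weights and replace the constraint by a multiplicative factor. (2) They determine the form of the extremizer, whereas we need only its existence. Our formula for the derivative of $F$ is the standard score identity, which for monotone events is a form of the Margulis–Russo formula (Margulis, 1974; Russo, 1981). Comparing a function with a candidate bound at the point of worst violation is the familiar maximum-principle technique from differential equations. What we contribute is the combination of these tools into a proof of Lemma 3.2.

## 7 Conclusions

We gave a self-contained proof of the generalization bound for doubly robust learning. First, we obtained the tail bound from the first-order condition at the worst-case propensities. Next, we combined it with an algebraic identity and a union bound. The proof kept the original assumptions and constants, and needed no moment generating function, entropy inequality, or Taylor expansion.

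---

# Supplementary Material

## 1 Proofs of Lemmas and Theorems

**Lemma 3.2 (Tail Bound).** *For every $a\in\mathbb R^{\mathcal D}$ and $t>0$,*

$$
P\big(\langle a,p-o\rangle>t\|a\|\big)\le e^{-2t^2}.
$$

*Proof.* The event is empty if $a=0$, so we may rescale to $\|a\|=1$. Put $s(x)=t+\langle a,x-p\rangle$. The failing outcomes form the set $A=\{z\in\{0,1\}^{\mathcal D}:s(z)<0\}$. Under propensities $x\in[0,1]^{\mathcal D}$, this set has probability

$$
F(x)=\sum_{z\in A}w_z(x),
\qquad\text{where}\quad
w_z(x)=\prod_{j:\,z_j=1}x_j\prod_{j:\,z_j=0}(1-x_j).
$$

Let $\Phi(x)=F(x)\exp(2\max\{s(x),0\}^2)$. Since $s(p)=t$, the claim is that $\Phi(p)\le1$.

Suppose otherwise, and let $x$ maximize the continuous function $\Phi$ on the cube. From $\Phi(x)>1$ and $F(x)\le1$ we get $F(x)>0$ and $s(x)>0$. In particular, $\Phi=Fe^{2s^2}$ near $x$. For each $j$, either $x_j\in\{0,1\}$ or $\partial_j\Phi(x)=0$. In both cases,

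$$
x_j(1-x_j)\big(\partial_jF(x)+4a_j\,s(x)F(x)\big)=0.
$$

The variable $x_j$ enters $w_z$ only through the factor $x_j$ (if $z_j=1$) or $1-x_j$ (if $z_j=0$), so $x_j(1-x_j)\,\partial_jw_z(x)=(z_j-x_j)\,w_z(x)$. The last display therefore reads

$$
\sum_{z\in A}w_z(x)\,(x_j-z_j)=4x_j(1-x_j)\,a_j\,s(x)F(x).
$$

Multiply by $a_j$ and sum over $j$. Using $\langle a,x-z\rangle=s(x)-s(z)$ on the left, and $4x_j(1-x_j)\le1$ and $\|a\|=1$ on the right, we obtain

$$
s(x)F(x)-\sum_{z\in A}w_z(x)\,s(z)\le s(x)F(x).
$$

Thus $\sum_{z\in A}w_z(x)\,s(z)\ge0$. This is a contradiction, because $s(z)<0$ on $A$ and the nonnegative weights $w_z(x)$ sum to $F(x)>0$. $\square$

**Theorem 4.1 (Generalization Bound).** *Let $0<\eta<1$. With probability at least $1-\eta$, Eq. 1 holds.*

*Proof.* Let $t=\sqrt{\tfrac12\log(2|\mathcal H|/\eta)}$. By Lemma 3.2 and a union bound, outside an event of probability at most $|\mathcal H|e^{-2t^2}=\eta/2$, we have

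$$
\langle a^h,p-o\rangle\le t\|a^h\|\le t\|a^{\S}\|
\qquad\text{for all }\hat{\mathbf R}^h\in\mathcal H.
$$

This covers $\hat{\mathbf R}^{\ddagger}$, however it depends on $o$. Lemma 3.1 then gives

$$
\mathcal P(\hat{\mathbf R}^{\ddagger})-\mathcal E_{\rm DR}(\hat{\mathbf R}^{\ddagger})
\le\sum_{j\in\mathcal D}\frac{|\Delta_j\delta^{\ddagger}_j|}{|\mathcal D|}+\frac{t\|a^{\S}\|}{|\mathcal D|},
$$

and $t\|a^{\S}\|/|\mathcal D|$ is exactly the variance term in Eq. 1. $\square$
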